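# FITTING SCATTERED DATA WITH WAVELET NETWORKS: A FINITENESS PRINCIPLE FOR LOCALLY VARYING SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

A network that learns under an error threshold must decide whether its data can be fitted without large coefficients at fine scales. With $m$ units, convexity guarantees only that a failure is visible on $m+1$ data points. This paper shows that, for compactly supported orthogonal wavelets of class $C^r$ on $R^d$, a number $k$ of points depending only on $d$ and $r$ is enough, up to constants. Give the coefficients bounds that may vary with scale and position, subject to three regularity conditions. If every $k$ data points can be fitted under these bounds, then all the data can be fitted with the threshold multiplied by $1+\gamma$ and the bounds by a constant depending on $\gamma>0$. The locations of the data are arbitrary. Smooth fitting thereby reduces to a fixed number of independent problems on trees. For $s>d/p$, this characterizes the restrictions to arbitrary sets of the Besov spaces $B^s_{p,q}$, $0<p,q\le\infty$, and of the Triebel–Lizorkin spaces $F^s_{p,q}$, $p<\infty$, $q\ge1$. In fixed dimension and for sufficiently smooth wavelets, it also gives a constant-factor approximation, with the same slack in the threshold, to the network of least scale-weighted $\ell^p$ norm, including the nonconvex range $p<1$. The running time is polynomial in the input length and in the ratio of norm to threshold.

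## I. Introduction

Many functions agree with a finite set of examples, and a learning method needs a reason to prefer one of them. The *Wave-Net* of Bakshi and Stephanopoulos (1993) prefers functions made of few and coarse wavelets. Koulouris, Bakshi and Stephanopoulos (1995) made the aim precise in two respects. Accuracy should be enforced at every data point by an $L^\infty$ threshold, and smoothness should be a property of frequency content that can change from place to place. Their theorems concern the limit of infinitely many data. They leave open how smooth or how simple a network can be on a given data set, and how such a network is to be found.

In analysis, the first of these questions is the extension problem of Whitney (1934). Its central result is the *finiteness principle*, conjectured by Brudnyi and Shvartsman (1994), established at low order by Shvartsman (1987), and proved for $C^m$ and $C^{m,\omega}$ by Fefferman (2005a,b). It says that the least norm of a function fitting the data is determined, up to a constant, by subsets of bounded size. These norms impose the same smoothness everywhere. The measures natural to a wavelet network, such as Sobolev and Besov norms or sparsity, allow roughness to be concentrated where it is needed.

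This paper has three results.

1. The finiteness principle holds for every system of coefficient bounds satisfying conditions (B1)–(B3) below. The number of points does not depend on the bounds.
2. Under such bounds, and up to constants and a small slack in the threshold, a smooth network fits the data exactly when piecewise polynomial models fit them separately on finitely many shifted dyadic grids. The same holds for Besov and Triebel–Lizorkin norms in the ranges given above.
3. In fixed dimension, a network of nearly least weighted $\ell^p$ norm, $p>0$, can be found by dynamic programming followed by one linear program.

Section II formulates the problem and reviews the existing solutions. Section III states the theorems and the algorithm, and Section IV gives three examples. Conclusions follow in Section V, and the proofs are in Section VI.

## II. Formulation of the Fitting Problem

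### A. Mathematical Description

#### 1. Networks and Data

Fix integers $d,r\ge1$, and let $|x|$ be the maximum norm on $R^d$. *Polynomial* will mean a polynomial of total degree less than $r$. These form a space of dimension $D=\binom{d+r-1}{d}$.

Take a compactly supported orthonormal scaling function and wavelet of class $C^r$ (Daubechies, 1992). Let $\theta^e$, $e\in\{0,1\}^d$, be their tensor products, with $\theta^0$ the scaling function. The *units* are

$$\theta_\lambda(x)=\theta^e(2^jx-n),\qquad \lambda=(j,n,e),\quad j\ge0,\quad n\in Z^d, \tag{1}$$

where $e=0$ occurs only at level $j=0$. They form an orthogonal basis of $L^2(R^d)$, and those with $e\ne0$ are orthogonal to polynomials. A *network* is a possibly infinite sum $g=\sum c_\lambda\theta_\lambda$.

The data consist of any set $E\subset R^d$, values $y:E\to R$, and thresholds $\varepsilon:E\to[0,\infty)$. A function $g$ *fits* $S\subset E$ *within* $\varepsilon$ if $|g(x)-y(x)|\le\varepsilon(x)$ on $S$. The case $\varepsilon=0$ is interpolation.

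#### 2. Budgets

Fix $0<A<r$ and $L\ge1$. A *budget* is a sequence $w=(w_j)_{j\ge0}$ of nonnegative measurable functions on $R^d$, with $\sum_jw_j$ locally uniformly convergent, such that

- (B1) $w_j(x)\le Lw_j(x')$ whenever $|x-x'|\le2^{-j}$;
- (B2) $w_i(x)\le L2^{A(j-i)}w_j(x)$ whenever $i\le j$;
- (B3) $\displaystyle\sum_{j\ge i}2^{id}\int_{|x'-x|\le2^{-i}}w_j(x')\,dx'\le Lw_i(x)$ for all $i$ and $x$.

By (B1), neighboring units have comparable allowances. By (B2), the budget demands less smoothness than the wavelets have. By (B3), fine scales are controlled on average by coarse ones. The networks permitted by $w$ are the continuous functions in

$$G(w)=\Big\{\sum_\lambda c_\lambda\theta_\lambda:\ |c_{(j,n,e)}|\le w_j(2^{-j}n)\Big\}. \tag{2}$$

Finite sums and positive multiples of budgets are budgets with the same $A$ and $L$.

Throughout, $0<\gamma\le1$. The letter $C$ denotes constants depending only on $d,r,A,L,\gamma$, the wavelets, and the exponents of the norm under discussion. They never depend on the data or otherwise on the budget.

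### B. Existing Solutions to the Fitting Problem

For $w_j=2^{-js}$ with noninteger $s<r$, the set $G(w)$ is equivalent to a Hölder ball, and the finiteness principle is Fefferman's. For $C^m$ and $C^{m-1,1}$ norms, further results include fast algorithms (Fefferman and Klartag, 2009), a version with no slack in the thresholds (Fefferman *et al.*, 2016a), and improved constants (Carruth *et al.*, 2021).

For Sobolev norms on arbitrary sets, the established theory assumes $p>d$ (Shvartsman, 2009; Fefferman *et al.*, 2014, 2016b). Carruth and Israel (2024) relate special planar sets with $p<2$ to problems on trees. The classical trace theory of Besov spaces assumes regularity of the set (Jonsson and Wallin, 1984). Weights depending on scale and position are familiar from 2-microlocal spaces (Kempka, 2009), but we know of no finiteness principle for them.

For general dictionaries, exact $\ell^p$ minimization with $0<p<1$ is strongly NP-hard (Ge *et al.*, 2011). Guha and Harb (2008) give approximation algorithms for sparse wavelet representation of signals known on a full grid.

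## III. Solution to the Fitting Problem

### A. The Finiteness Principle

**Theorem 1.** *Let $k=(2D)^{2^D}$, and let $w$ be a budget. Suppose that every subset of $E$ with at most $k$ points is fitted within $\varepsilon$ by some network in $G(w)$. Then $E$ is fitted within $(1+\gamma)\varepsilon$ by a network in $G(Cw)$.*

Appendices 1–3 contain the proof. For a finitely supported $\mu:E\to R$, write $\mu(F)=\sum_x\mu(x)F(x)$. By separation of convex sets, the hypothesis says that

$$\mu(y)\le\sum_\lambda w_j(2^{-j}n)\,|\mu(\theta_\lambda)|+\sum_x\varepsilon(x)|\mu(x)| \tag{3}$$

whenever $\mu$ is supported on at most $k$ points. These inequalities play the role that bounds on divided differences play on the line.

The proof has two parts. First, the two-scale relation of a B-spline moves any $\mu$ onto a forest of overlapping cubes, with a loss that does not grow with the number of scales. Second, on any such forest, $\mu$ is split into pieces with at most $k$ points each, at a controlled total cost. This part allows arbitrary weights on the nodes, which is why the budget can vary so freely.

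Several devices have precedents. The ordering of sets of monomials in Appendix 2 is that of Fefferman (2005a). Fefferman and Shvartsman (2018) pass through trees in the study of Lipschitz selections, and Irving *et al.* (1997) use overlapping trees in multiscale estimation.

### B. Reduction to Trees

Put $T=2dk^2+1$. For $t=0,\dots,T-1$, *grid* $t$ consists of the cubes $(t/T,\dots,t/T)+2^{-j}(n+[0,1)^d)$ of levels $j\ge0$. A *tree model* on this grid is a sum

$$f=\sum_Q1_QR_Q, \tag{4}$$

with a polynomial $R_Q$ for each cube. Its *envelope* is the sequence $u_j(x)=\sup_Q|R_Q|$, where $Q$ is the cube of level $j$ containing $x$. The model *obeys* $w$ if $u_j\le w_j$ for all $j$.

**Theorem 2.** *Let $w$ be a budget.*

*(a) On each grid, every $g\in G(w)$ is a tree model obeying $Cw$.*

*(b) Suppose that each of the $T$ grids has a tree model that obeys $w$ and fits $E$ within $\varepsilon$. Then every set of at most $k$ data points is fitted within $\varepsilon$ by a network in $G(Cw)$, and $E$ is fitted within $(1+\gamma)\varepsilon$ by a network in $G(Cw)$.*

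The proof is in Appendix 4. It is classical that one function can be tested on several shifted grids (Mei, 2003). In part (b), however, the $T$ models are different discontinuous functions, and they need not agree away from the data.

### C. The Smoothest Function That Fits the Data

For a sequence of nonnegative functions $u=(u_j)$, put

$$\|u\|=\big\|(2^{js}u_j)_j\big\|_{\ell^q(L^p)}\quad\text{or}\quad\|u\|=\big\|(2^{js}u_j)_j\big\|_{L^p(\ell^q)}, \tag{5}$$

according as $X=B^s_{p,q}(R^d)$ or $X=F^s_{p,q}(R^d)$, with $p<\infty$ in the second case. We say "norm" also when an exponent is below 1.

The envelope of a network is $u_j(x)=\max_e|c_{(j,n,e)}|$ for $x\in2^{-j}(n+[0,1)^d)$. We use the wavelet characterization of these spaces (Triebel, 2006, Theorem 1.64). If $r$ is sufficiently large in terms of $d,s,p,q$, then $X$ consists of the networks with $\|u\|<\infty$, and

$$C^{-1}\|u\|\le\|g\|_X\le C\|u\|. \tag{6}$$

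Define three quantities, with the convention $\inf\emptyset=\infty$.

- $N(\varepsilon)$ is the infimum of $\|g\|_X$ over all $g$ that fit $E$ within $\varepsilon$.
- $N_k(\varepsilon)$ is the infimum of $\|w\|$ over budgets for which (3) holds for every $\mu$ supported on at most $k$ points.
- $N_{\rm tree}(\varepsilon)$ is the maximum, over the $T$ grids, of the infimum of $\|u\|$ over envelopes of tree models that fit $E$ within $\varepsilon$.

**Theorem 3.** *Let $0<p,q\le\infty$ and $s>d/p$. Let $X=B^s_{p,q}$, or let $X=F^s_{p,q}$ with $p<\infty$ and $q\ge1$. There are $A$ and $L$ such that, for all sufficiently large $r$ and all data,*

$$N((1+\gamma)\varepsilon)\le CN_k(\varepsilon),\qquad N_k(\varepsilon)\le CN_{\rm tree}(\varepsilon),\qquad N_{\rm tree}(\varepsilon)\le CN(\varepsilon). \tag{7}$$

*In particular, on every set $E$, the least norm of an interpolant is comparable to $N_k(0)$ and to $N_{\rm tree}(0)$.*

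The proof is in Appendix 4. In $N_k$, all the small subsets must share one budget. This is a higher-order counterpart of the common pointwise gradient of Hajłasz (1996).

### D. Fitting Algorithm

For $0<p<\infty$ and $\tau>0$, measure the complexity of a network by

$$\|c\|=\Big(\sum_\lambda(2^{j\tau}|c_\lambda|)^p\Big)^{1/p}. \tag{8}$$

This is comparable to (5) with $q=p$ and $s=\tau+d/p$. Small values of $p$ favor sparse networks. The problem is then nonconvex, but dynamic programming on a tree does not need convexity.

**Algorithm 1** (input: finite data, a constant threshold $\varepsilon>0$, and a bound $M>0$)

*Step 1.* Choose the finest level $J=\lceil\tau^{-1}\log_2(C(1+M/\varepsilon))\rceil$.

*Step 2.* On each grid, use dynamic programming to find a discretized tree model of depth $J$ and nearly least norm that fits the data within $(1+\gamma/5)\varepsilon$. If on some grid no model of norm at most $CM$ is found, reject $M$.

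*Step 3.* Construct a budget $w$ that dominates the $T$ envelopes.

*Step 4.* Use linear programming to find a network in $G(Cw)$, with levels at most $J$, that fits the data within $(1+\gamma)\varepsilon$.

We assume that the wavelets can be evaluated to accuracy $\delta$ in time polynomial in $1/\delta$ and the length of the argument.

**Theorem 4.** *Fix $d$ and rational $p,\tau,\gamma$, and let $r$ be sufficiently large in terms of $d,p,\tau$. For rational input with $E\subset[0,1]^d$, Algorithm 1 runs in time polynomial in the input length and $1+M/\varepsilon$. If it rejects $M$, no network with $\|c\|\le M$ fits the data within $\varepsilon$. Otherwise it returns a finite network with $\|c\|\le CM$ that fits them within $(1+\gamma)\varepsilon$.*

Appendix 5 gives the details of the steps and the proof.

## IV. Applications of the Finiteness Principle

### A. Example 1

Let $w_j(x)=M(x)2^{-js(x)}$, where $s$ and $\log M$ are Lipschitz and $0<s_0\le s(x)\le A<r$. Condition (B1) holds because $j2^{-j}$ is bounded, and (B2) is immediate. Condition (B3) follows from (B1) and $w_{j+1}\le2^{-s_0}w_j$. Theorem 1 is therefore a finiteness principle for functions whose order of smoothness varies over the input space and may cross integer values.

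### B. Example 2

For $1<p<\infty$, the Sobolev space $W^{m,p}(R^d)$ is $F^m_{p,2}$. Theorem 3 characterizes its restrictions to arbitrary sets whenever $mp>d$, which is the whole range in which point values are defined. The same holds for the fractional spaces $F^s_{p,2}$ and $B^s_{p,p}$ with $sp>d$. For instance, a function on any subset of the plane extends to $W^{2,3/2}(R^2)$ if and only if $N_{\rm tree}(0)<\infty$.

### C. Example 3

Complexity can also be measured by the number of units. Fix a rational $p>0$, as small as desired, and wavelets smooth enough for Theorem 4 with $\tau=1$. Suppose that $m\ge1$ units of levels at most $J_0$, with coefficients bounded by 1, fit rational data in $[0,1]^d$ within $\varepsilon\in(0,1]$. We claim that a network with at most

$$Cm\,(2^{J_0}/\varepsilon)^p \tag{9}$$

units, fitting within $(1+2\gamma)\varepsilon$, can be found in time polynomial in the input length and $2^{J_0}/\varepsilon$.

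We may assume $m\le C2^{dJ_0}$, since only that many of these units meet the unit cube. The given network has $\|c\|\le2^{J_0}m^{1/p}$. Run Algorithm 1 with $M=1,2,4,\dots$ until it succeeds, which happens with $M\le2^{J_0+1}m^{1/p}$. Delete the units with $2^j|c_\lambda|\le\gamma\varepsilon/C$. Boundedly many units overlap at each level, so this changes the network by at most $\gamma\varepsilon$. By (8), at most $C(M/\varepsilon)^p$ units remain, which proves the claim.

## V. Conclusions

Under budgets satisfying (B1)–(B3), and up to a constant in the budget and a factor $1+\gamma$ in the threshold, we have established the following.

(a) Whether a wavelet network can fit the data is decided by subsets of bounded size.

(b) It is also decided by a fixed number of independent tree problems.

(c) Optimizing the budget extends these criteria to the spaces of Theorem 3 and yields the algorithm of Theorem 4.

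The constants are very large, so the algorithm is not a practical one. The data are treated as a batch, and no linear extension operator is constructed. The spaces $C^m$ and $C^{m-1,1}$ of integer order are not described by coefficient bounds and are not covered.

## VI. Appendices

### A. Appendix 1

We begin with two standard estimates. By (B1), values of $w_j$ at points within $C2^{-j}$ of each other are comparable. By a covering argument, (B3) also holds, with a larger constant, for cubes of radius $C2^{-i}$. We use both facts freely. Put $b=r+2$.

**Lemma 1.** *Let $g\in G(w)$. To each level $j$ and cube $Q$ of side at most $b2^{-j}$ one can assign a polynomial $P_{j,Q}$ so that*

$$|P_{0,Q}|\le Cw_0\ \text{ on }Q,\qquad |g-P_{j,Q}|\le C\sum_{i\ge j}w_i\ \text{ on }Q,$$

*and $|P_{j+1,Q'}-P_{j,Q}|\le Cw_{j+1}$ on $Q'$ whenever $Q'\subset Q$.*

*Proof.* Let $g_j$ be the sum of the terms of levels at most $j$, with $g_{-1}=0$. Bounded overlap gives $|g_j-g_{j-1}|\le Cw_j$. By (B2) and $A<r$, the derivatives of $g_j$ of order $r$ are bounded by $C\sum_{i\le j}2^{ir}w_i\le C2^{jr}w_j$.

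Let $P_{j,Q}$ be the Taylor polynomial of $g_j$ at the center of $Q$. Then $|g_j-P_{j,Q}|\le Cw_j$ on $Q$. The three claims follow, using $w_j\le Cw_{j+1}$ for the last. ∎

**Lemma 2.** *If $\Delta_j\in C^r(R^d)$ and $|\partial^\alpha\Delta_j|\le2^{j|\alpha|}w_j$ for all derivatives of order $|\alpha|\le r$, then $F=\sum_j\Delta_j$ belongs to $G(Cw)$.*

*Proof.* For $\lambda=(i,n,e)$, the coefficient of $F$ is $2^{id}\int F\theta_\lambda$. Put $z=2^{-i}n$. The terms with $j\ge i$ contribute at most $Cw_i(z)$ in total, by (B3). For $j<i$, vanishing moments and Taylor's formula bound the contribution by

$$C2^{-r(i-j)}w_j(z)\le C2^{-(r-A)(i-j)}w_i(z).$$

Summing over $j$ shows that the wavelet series of $F$ belongs to $G(Cw)$. The series converges locally uniformly. It also converges to $F$ locally in $L^2$, because the units have compact support. Since $F$ is continuous, the series equals $F$ everywhere. ∎

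### B. Appendix 2

Consider a finite rooted forest in which each node $v$ carries a closed cube $Q_v$ of side $\delta_v$, parallel to the axes. The cube of a child lies in the cube of its parent and has half its side. Cubes of different nodes may overlap. Each leaf $\ell$ also carries a point $x_\ell\in Q_\ell$.

A *flow* is a real function $\nu$ on the leaves. Put $\nu(F)=\sum_\ell\nu(\ell)F(x_\ell)$, and let $\nu_v$ be the restriction of $\nu$ to the leaves at or below $v$. For arbitrary weights $\varepsilon_\ell,\omega_v\ge0$, define

$$\|\nu\|_v=\max\{\nu_v(P):P\text{ a polynomial},\ |P|\le1\text{ on }Q_v\},$$

$$I_0(\nu)=\sum_\ell\varepsilon_\ell|\nu(\ell)|,\qquad I_1(\nu)=\sum_v\omega_v\|\nu\|_v.$$

**Lemma 3.** *For every $\xi>0$, every flow $\mu$ is a finite sum of flows $\nu_i$, each supported on at most $k$ leaves, such that*

$$\sum_i\big(I_0(\nu_i)+I_1(\nu_i)\big)\le(1+\gamma)I_0(\mu)+CI_1(\mu)+\xi. \tag{10}$$

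*Here $C$ depends only on $d,r,\gamma$.*

The proof occupies the rest of this appendix. It moves small pieces of $\mu$ toward the roots and merges them when they nearly cancel. A bounded rank limits the growth of their supports.

#### 1. Chains and Packets

Number the multi-indices of degree less than $r$ as $1,\dots,D$, in order of nondecreasing degree. Given a node $v$, a center $z\in Q_v$, and a flow supported at or below $v$, put

$$m_\alpha(\nu)=\nu\big(((x-z)/\delta_v)^\alpha\big),\qquad[\nu]=\max_\alpha|m_\alpha(\nu)|.$$

Equivalence of norms on polynomials gives $C_0=C_0(d,r)\ge1$ such that

$$[\nu]\le\|\nu\|_v\le C_0[\nu]. \tag{11}$$

Call $\nu$ *closed* if $[\nu]=0$. Otherwise its *pivot* is the least $\alpha$ with $|m_\alpha(\nu)|=[\nu]$.

For $H\subset\{1,\dots,D\}$, put $\rho(H)=\sum_{\alpha\in H}2^{D-\alpha}\le2^D-1$. Write $H_{<\beta}$ and $H_{\le\beta}$ for initial parts of $H$. Comparison of binary expansions gives

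$$\beta\notin H\quad\Longrightarrow\quad\rho(H_{<\beta}\cup\{\beta\})>\rho(H). \tag{12}$$

Fix the constants

$$K=\frac{2\cdot4^{2^D}}{\gamma},\qquad\zeta=\frac1{2C_0(D+1)K},\qquad\eta=\frac{\zeta}{C_0K(1+K)^D}.$$

A *chain* at $v$ consists of a center $z\in Q_v$, a possibly empty set $H$, and flows $h_\alpha$, $\alpha\in H$, supported at or below $v$, such that

- (C1) $m_\alpha(h_\alpha)=1$, $m_\beta(h_\alpha)=0$ for $\beta\in H_{<\alpha}$, and $|m_\beta(h_\alpha)|\le1$ for all $\beta>\alpha$;
- (C2) $h_\alpha$ is supported on at most $(2D)^{\rho(H_{\le\alpha})}$ leaves;
- (C3) $[h_\alpha]\le K$.

An initial part of a chain is a chain.

A *packet* at $v$ is a nonclosed flow $\nu$, supported at or below $v$, together with a chain, subject to three requirements. The moments of $\nu$ indexed by $H$ vanish. Its pivot $\pi$ exceeds all elements of $H$. Its support has at most $(2D)^\rho$ leaves, where $\rho=\rho(H\cup\{\pi\})$ is the *rank* of the packet. Adjoining $h_\pi=\nu/m_\pi(\nu)$ gives another chain, called the *extended chain*.

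Suppose that the moments of a flow vanish on the index set $H$ of a chain. To *pack* the flow with that chain is to retain the members whose indices are below its pivot. By (12), the resulting rank exceeds $\rho(H)$. The support bound will be checked at each use. A closed flow is set aside instead of being packed.

#### 2. The Potential

We process each node after its children. At any time, let

$$c(\nu)=I_0(\nu)+\sum_{u\text{ already processed}}\omega_u\|\nu\|_u.$$

This is a seminorm. The *charge* of a packet is

$$\Gamma=\max\Big\{c(\nu),\ [\nu]\max_{\alpha\in H}c(h_\alpha)\Big\},$$

where an empty maximum is zero. Every member $h$ of the extended chain thus satisfies $c(h)\le\Gamma/[\nu]$.

We maintain a finite decomposition of $\mu$ into flows of packets and closed flows, all with supports of size at most $k$. Members of chains are auxiliary and are not terms of this decomposition. Define

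$$\Phi=\sum_{\text{all terms}}c(\nu)+\gamma\sum_{\text{packets}}4^{-\rho}\Gamma. \tag{13}$$

For every possible rank,

$$\gamma4^{-\rho-1}\ge2/K. \tag{14}$$

Initially, each nonzero $\mu(\ell)$ forms a packet at $\ell$, with center $x_\ell$ and empty chain. Then $\Phi\le(1+\gamma)I_0(\mu)$. Subsections 3–6 describe the processing of a node $v$.

#### 3. Moving Packets to the Parent

Move every packet at a child of $v$ to $v$. Keep its center and multiply each $h_\alpha$ by $2^{\deg\alpha}$. Since the side doubles, $m_\beta(h_\alpha)$ is multiplied by $2^{\deg\alpha-\deg\beta}$. Thus (C1) and (C2) persist.

Each $m_\beta(\nu)$ is multiplied by $2^{-\deg\beta}$. The new pivot $\pi'$ therefore satisfies $\pi'\le\pi$ and $\pi'\notin H$. Discard the members of the chain with index above $\pi'$. By (12), the rank does not decrease.

The new value of $[\nu]$ is at most $2^{-\deg\pi'}$ times the old one, and each surviving member was multiplied by at most $2^{\deg\pi'}$. Hence the charge does not increase, and neither does $\Phi$. Write $H,\rho,\Gamma$ for the new index set, rank and charge.

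Only (C3) can fail. If it does, take the least $\alpha\in H$ with $[h_\alpha]>K$, and let $\beta$ be the pivot of $h_\alpha$. By (C1), $\beta<\alpha$ and $\beta\notin H$. Put

$$h=h_\alpha/m_\beta(h_\alpha),\qquad H'=H_{<\beta}\cup\{\beta\}.$$

By (12), $\rho(H')>\rho$. The members indexed by $H_{<\beta}$, followed by $h$, form a chain. Split

$$\nu=\nu_1+\nu_2,\qquad\nu_1=m_\beta(\nu)h.$$

Then $c(\nu_1)\le\Gamma/K$, $[\nu_1]\le[\nu]$ and $[\nu_2]\le2[\nu]$. Pack $\nu_1$ with the chain $H_{<\beta}$; its pivot is $\beta$ unless it is zero. Pack $\nu_2$ with the chain $H'$.

The resulting packets have ranks at least $\rho+1$ and charges at most $\Gamma$ and $2\Gamma$. Both flows have supports of size at most $2(2D)^\rho\le(2D)^{\rho+1}\le k$.

The first sum in (13) rises by at most $2\Gamma/K$. The second term falls by at least $\gamma4^{-\rho}\Gamma(1-3/4)$. By (14), $\Phi$ does not increase.

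#### 4. Merging

Suppose that $n\le D+1$ packets at $v$ have a sum $\bar\nu=\nu_1+\dots+\nu_n$ satisfying

$$\|\bar\nu\|_v\le\eta\min_i\|\nu_i\|_v. \tag{15}$$

Let $\Gamma$ be their total charge, and number them so that $\nu_1$ has the highest rank $\rho$. Use the center and the extended chain of $\nu_1$, and call its index set $H^+$.

Eliminate the moments of $\bar\nu$ indexed by $H^+$ in increasing order, by subtracting multiples of the $h_\alpha$. By (C1), later steps do not disturb earlier ones. We obtain

$$\bar\nu=\nu'+\sum_{\alpha\in H^+}t_\alpha h_\alpha,\qquad m_\alpha(\nu')=0\quad(\alpha\in H^+).$$

Each step multiplies the largest moment by at most $1+K$. By (11) and (15), all $|t_\alpha|$ and $[\nu']$ are at most

$$(1+K)^D\eta C_0[\nu_1]=\zeta[\nu_1]/K.$$

Consequently $[t_\alpha h_\alpha]\le\zeta[\nu_1]$ and $c(t_\alpha h_\alpha)\le\zeta\Gamma$. Replace the $n$ packets as follows.

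(a) Pack each nonzero $t_\alpha h_\alpha$ with the chain $H^+_{<\alpha}$. Its pivot is at most $\alpha$, by (C1). Its rank is therefore at least $\rho(H^+_{\le\alpha})$, and (C2) gives the support bound. Its charge is at most $\zeta\Gamma$.

(b) Pack $\nu'$ with the chain $H^+$. Its support lies in those of the $n$ original flows and at most $D-1$ further members of the chain, so it has at most $(2D)^{\rho+1}\le k$ leaves. If $\nu'$ is not closed, its rank is at least $\rho+1$ and its charge is at most $(1+D\zeta)\Gamma\le2\Gamma$.

The first sum in (13) rises by at most $2D\zeta\Gamma$. Using (14), the total change of $\Phi$ is at most

$$2D\zeta\Gamma+\gamma D\zeta\Gamma+2\gamma4^{-\rho-1}\Gamma-\gamma4^{-\rho}\Gamma\le(3D\zeta-4/K)\Gamma\le0.$$

Call $\|\nu\|_v$ the *size* of a packet. By (11), the new packets have total size at most

$$C_0(D+1)\zeta\|\nu_1\|_v\le\tfrac12\|\nu_1\|_v. \tag{16}$$

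#### 5. Removing Cancellation

As functionals on polynomials, the packets $\nu_i$ at $v$ sum to $\mu_v$, because closed flows contribute nothing. Consider the cone of nonnegative vectors $(t_0,t_1,\dots)$ such that $\sum_{i\ge1}t_i\nu_i=t_0\mu_v$ on polynomials. It is defined by $D$ equations, so its extreme rays have at most $D+1$ nonzero coordinates. Express $(1,1,\dots,1)$ as a finite sum of vectors on these rays.

Cutting a packet into positive multiples of itself, each with the same chain, does not change $\Phi$. We can therefore arrange the packets into groups of at most $D+1$, such that the norms $R$ of the group sums add up to $\|\mu\|_v$.

Let one group have sizes $s_1\ge\dots\ge s_n>0$. There are two cases.

(a) For some $i$, $R+\sum_{i'>i}s_{i'}\le\eta s_i$. Then the first $i$ packets satisfy (15), and we merge them. By (16), the total size falls by at least $s_1/2$. This is at least the fraction $1/(2D+2)$ of the size of the group.

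(b) There is no such $i$. Backward induction on $i$ then gives $\sum_is_i\le C_1R$, where $C_1=(1+1/\eta)^{D+1}$.

If the total size at $v$ exceeds $2C_1\|\mu\|_v$, groups of type (a) carry at least half of it. One round of merging then multiplies the total size by at most $1-1/(4D+4)$. Given any $\xi'>0$, finitely many rounds yield

$$\sum_{\text{packets at }v}\|\nu\|_v\le2C_1\|\mu\|_v+\xi', \tag{17}$$

without increasing $\Phi$.

#### 6. Paying for the Node

Now declare $v$ processed, which adds $\omega_v\|\cdot\|_v$ to $c$. This does not affect packets located elsewhere or closed flows. For a packet at $v$, $c(\nu)$ rises by $\omega_v\|\nu\|_v$. By (C3) and (11), its charge rises by at most $C_0K\omega_v\|\nu\|_v$. By (17), $\Phi$ rises by at most $C\omega_v(\|\mu\|_v+\xi')$.

After all nodes have been processed, $c=I_0+I_1$ and

$$\Phi\le(1+\gamma)I_0(\mu)+CI_1(\mu)+C\xi'\sum_v\omega_v.$$

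For sufficiently small $\xi'$, this proves (10). ∎

### C. Appendix 3

We prove Theorem 1. The coefficient sequences allowed by $Cw$ form a compact set in the product topology, and each value $g(x)$ is continuous on that set. It therefore suffices to treat finite $E$. Fix $\mu:E\to R$ and a depth $J$.

#### 1. Lifting to a Forest

Let $\phi$ be the tensor product cardinal B-spline of order $b=r+2$, and put $\phi_{j,n}(x)=\phi(2^jx-n)$. This function is nonnegative, of class $C^r$, and supported on $Q_{j,n}=2^{-j}(n+[0,b]^d)$. The standard identities are

$$\sum_n\phi_{j,n}=1,\qquad\phi_{j,n}=\sum_{n'}a(n'-2n)\phi_{j+1,n'},\qquad\sum_na(n'-2n)=1, \tag{18}$$

where $a(n)=\prod_i2^{1-b}\binom b{n_i}$. If $a(n'-2n)>0$, then $Q_{j+1,n'}\subset Q_{j,n}$.

The internal nodes of the forest are the sequences $v=(n_0,\dots,n_j)$, $j\le J$, for which

$$\kappa_v=\prod_{i<j}a(n_{i+1}-2n_i)>0$$

and $\phi_{j,n_j}$ does not vanish identically on $E$. The parent is obtained by deleting the last entry. Put $Q_v=Q_{j,n_j}$ and $\omega_v=w_j(2^{-j}n_j)$.

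Below each node $v$ of level $J$, attach one leaf $\ell$ for every $x\in E$ with $\phi_{J,n_J}(x)>0$. Give it the point $x$, any half-size cube in $Q_v$ containing $x$, and the weights

$$\varepsilon_\ell=\varepsilon(x),\qquad\omega_\ell=\sum_{i\ge J}w_i(x).$$

Define the flow $\tilde\mu(\ell)=\kappa_v\phi_{J,n_J}(x)\mu(x)$.

Induction from level $J$, using the second identity in (18), gives

$$\tilde\mu_v(F)=\kappa_v\,\mu(\phi_{j,n_j}F)$$

at every internal node. Summing over the roots gives $\tilde\mu(F)=\mu(F)$. The same calculation with $|\mu|$ gives $I_0(\tilde\mu)=\sum_x\varepsilon(x)|\mu(x)|$.

By the third identity in (18), the numbers $\kappa_v$ of all nodes ending at a given $(j,n)$ add up to 1, whenever such nodes exist. Choose a polynomial $P_{j,n}$ maximizing $\mu(\phi_{j,n}P)$ subject to $|P|\le1$ on $Q_{j,n}$, and put

$$\Delta_j=\sum_nw_j(2^{-j}n)\,\phi_{j,n}P_{j,n}.$$

Then

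$$I_1(\tilde\mu)=\mu\Big(\sum_{j\le J}\Delta_j\Big)+\sum_x|\mu(x)|\sum_{i\ge J}w_i(x).$$

Bounded overlap and equivalence of norms on polynomials give $|\partial^\alpha\Delta_j|\le C2^{j|\alpha|}w_j$ for $|\alpha|\le r$. By Lemma 2,

$$I_1(\tilde\mu)\le C\max_{g\in G(w)}\mu(g)+o(1)\qquad(J\to\infty). \tag{19}$$

#### 2. Testing the Small Flows

Let $\nu$ be a flow supported on at most $k$ leaves. By hypothesis, some $g\in G(w)$ fits the points of these leaves within $\varepsilon$. Thus $\nu(y)\le\nu(g)+I_0(\nu)$.

At each internal node $v$, let $P_v$ be the polynomial that Lemma 1 gives for $g$. At a leaf $\ell$ with parent $v$, put $P_\ell=P_v+g(x_\ell)-P_v(x_\ell)$. Regard the parent of a root as having polynomial zero. At every node, $|P_v-P_{\mathrm{parent}(v)}|\le C_2\omega_v$ on $Q_v$, for a constant $C_2$. Telescoping gives

$$\nu(g)=\sum_v\nu_v\big(P_v-P_{\mathrm{parent}(v)}\big)\le C_2I_1(\nu).$$

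Hence $\nu(y)\le I_0(\nu)+C_2I_1(\nu)$.

#### 3. Completion of the Proof

Apply Lemma 3 to $\tilde\mu$ with node weights $C_2\omega_v$, and sum the last inequality over the pieces. This gives

$$\mu(y)\le(1+\gamma)I_0(\tilde\mu)+CI_1(\tilde\mu)+\xi.$$

Let $\xi\to0$ and $J\to\infty$. By (19),

$$\mu(y)\le(1+\gamma)\sum_x\varepsilon(x)|\mu(x)|+\max_{g\in G(Cw)}\mu(g).$$

The right side is the support function of the compact convex set

$$G(Cw)|_E+\{h\in R^E:|h|\le(1+\gamma)\varepsilon\}.$$

Since $\mu$ was arbitrary, $y$ belongs to this set. ∎

### D. Appendix 4

#### 1. Proof of Theorem 2

For (a), let $R_Q$ be the difference between the polynomials of Lemma 1 for $Q$ and for its parent, again using zero above level 0.

For (b), fix $S\subset E$ with at most $k$ points. We select a grid by the shifting argument of Chan (1998). In each coordinate, the level-$j$ boundaries of grid $t$ lie at $t/T+2^{-j}Z$. Since $T$ is odd, these sets are disjoint subsets of $(2^{-j}/T)Z$ for different $t$. Two points at distance less than $2^{-j}/T$ are therefore separated at level $j$ by at most $d$ grids.

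For each pair of distinct points of $S$ at distance less than $1/T$, apply this observation at the largest such $j$. Fewer than $T$ grids are excluded. In a remaining grid, no pair is separated at its chosen level or at any coarser level. Thus, for every $j$, points of $S$ in different cubes of level $j$ are at distance at least $2^{-j}/T$.

Let (4) be the given model on this grid. Choose a smooth $\chi$, supported in $|x|<1/T$, with $\chi(0)=1$. For each cube $Q$ of level $j$ that meets $S$, put

$$\chi_Q(x)=1-\prod_{x'\in S\cap Q}\big(1-\chi(2^j(x-x'))\big).$$

This function agrees with $1_Q$ on $S$ and is supported within $2^{-j}$ of $Q$. The sum $\Delta_j=\sum_Q\chi_QR_Q$ over these cubes satisfies $|\partial^\alpha\Delta_j|\le C2^{j|\alpha|}w_j$ for $|\alpha|\le r$. By Lemma 2, $\sum_j\Delta_j\in G(Cw)$, and this network agrees with the tree model on $S$. This proves the first assertion of (b). Theorem 1 gives the second. ∎

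#### 2. Construction of a Budget

The next lemma uses the almost diagonal estimates of Frazier and Jawerth (1990).

**Lemma 4.** *For $X$ as in Theorem 3, there are $A$ and $L$ such that every envelope $u$ of finite norm, on any of the grids, is dominated by a budget $w$ with*

$$\|w\|\le C\|u\|,\qquad\sup_xw_j(x)\le C2^{-j(s-d/p)}\|u\|. \tag{20}$$

*Proof.* Since $s>d/p$, we can choose $0<\eta<\min(1,p)$ and then $\sigma$ with

$$0<\sigma<\min(1,\ s+d-d/\eta).$$

Take $B>d/\eta$ and $A=s+B$. For a cube $Q$ of level $i$ with corner $z_Q$, let $u_Q$ be the value of $u_i$ on $Q$. Put

$$e^Q_j(x)=\frac{2^{-(d-\sigma)(i-j)_+-A(j-i)_+}}{(1+2^{\min(i,j)}|x-z_Q|)^B},\qquad w_j=2^B\sum_Qu_Qe^Q_j. \tag{21}$$

Then $w_j\ge u_j$. Each $e^Q$ satisfies (B1) with constant $2^B$. It satisfies (B2) because $e^Q_{j+1}\ge2^{-A}e^Q_j$.

For (B3), let $l\le j\le i$. Since $B>d$, considering separately $|x-z_Q|\le2^{1-l}$ and $|x-z_Q|>2^{1-l}$ gives

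$$\int_{|x'-x|\le2^{-l}}(1+2^j|x'-z_Q|)^{-B}dx'\le C2^{-jd}(1+2^l|x-z_Q|)^{-B}.$$

The mean of $e^Q_j$ over this cube is therefore at most $C2^{-\sigma(j-l)}e^Q_l(x)$. Beyond level $\max(i,l)$, the functions $e^Q_j$ decrease geometrically. This proves (B3) for $e^Q$ at every base level $l$. All three conditions pass to the sum $w$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $\mathcal M_\eta f=(\mathcal M(f^\eta))^{1/\eta}$. Raising the following sum to the power $\eta$, and using subadditivity and $B\eta>d$, we obtain

$$\sum_{Q\text{ of level }i}\frac{u_Q}{(1+2^{\min(i,j)}|x-z_Q|)^B}\le C2^{(i-j)_+d/\eta}\mathcal M_\eta u_i(x).$$

With $\delta=\min(B,\ s+d-\sigma-d/\eta)>0$, it follows that

$$2^{js}w_j\le C\sum_i2^{-\delta|i-j|}\mathcal M_\eta(2^{is}u_i).$$

The operator $\mathcal M_\eta$ is bounded on $L^p$ for $\eta<p$. It is bounded on $L^p(\ell^q)$ for $\eta<p<\infty$ and $\eta<q$ (Fefferman and Stein, 1971). Convolution in $j$ with a geometrically decreasing sequence is bounded for both norms in (5). This gives the first inequality in (20).

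By (B1), $w_j(x)\le C2^{jd/p}\|w_j\|_p$. This gives the second inequality, and with it the uniform convergence of $\sum_jw_j$. ∎

#### 3. Proof of Theorem 3

Take $A$ and $L$ from Lemma 4, and let $r>A$ be large enough for (6).

Let $w$ be admissible in the definition of $N_k(\varepsilon)$. Theorem 1 gives a network in $G(Cw)$ that fits within $(1+\gamma)\varepsilon$. Its envelope is at most $Cw$ by (B1), so (6) gives the first inequality in (7).

Next take a fitting tree model of finite norm on each grid. Apply Lemma 4 to each envelope and add the $T$ budgets. Theorem 2(b) gives the second inequality.

Finally, let $g\in X$ fit the data. Lemma 4 and (6) give a budget with $g\in G(w)$ and $\|w\|\le C\|g\|_X$. Theorem 2(a) gives the third inequality. ∎

### E. Appendix 5

We prove Theorem 4. Put $\gamma_1=\gamma/10$. The constants in Steps 2 and 4 are independent of $J$, and the constant in Step 1 is chosen after them.

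#### 1. Discretization

Suppose that a network with $\|c\|\le M$ fits the data within $\varepsilon$. By Lemma 4 and Theorem 2(a), each grid has a fitting tree model with

$$\sum_Q\Big(2^{j\tau}\sup_Q|R_Q|\Big)^p\le(CM)^p,$$

where $j$ is the level of $Q$. Delete the terms of cubes without data and the terms of levels above $J$. By the choice of $J$, this changes the fitted values by at most $\gamma_1\varepsilon$.

Put $\vartheta=\gamma_1\varepsilon/(J+1)$. Delete each $R_Q$ with $\sup_Q|R_Q|\le\vartheta$. Round the monomial coefficients of the others to multiples of $h=\vartheta/(D2^r)$. All remaining cubes lie in $[-1,2]^d$, so rounding changes each polynomial by at most $\vartheta$ on its cube. The norm at most doubles, and the model fits within $(1+2\gamma_1)\varepsilon$.

Along any branch, the partial sums of the rounded polynomials have coefficients in $hZ$ of size at most $C(J+1)2^{Jr}M$. Let $\mathcal P$ be the set of all such polynomials. Its cardinality is polynomial in $1+M/\varepsilon$.

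#### 2. Dynamic Programming

For a cube $Q$ of level $j$ containing data, and for $P\in\mathcal P$, compute

$$V_Q(P)=\min_{P'\in\mathcal P}\Big\{\Big(2^{j\tau}\sup_Q|P'-P|\Big)^p+\sum_{Q'}V_{Q'}(P')\Big\}, \tag{22}$$

where $Q'$ runs over the children that contain data. At level $J$, omit the sum and allow only those $P'$ that fit the data in $Q$ within $(1+2\gamma_1)\varepsilon$.

The sum of $V_Q(0)$ over the cubes of level 0 is the least $p$th power of the norm of a discretized fitting model. The minimizers in (22) recover that model.

Each local cost may be replaced by a rational number within a constant factor of it, computed from scaled Taylor coefficients. This changes every total cost by at most the same factor. Step 2 thus takes polynomial time, and by the preceding subsection any rejection is correct.

#### 3. The Linear Program

If $M$ is not rejected, let $w$ be the sum of the $T$ budgets (21). Then $\|w\|\le CM$. Theorem 2(b), applied with $\gamma_1$, gives a network in $G(Cw)$ that fits within

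$$(1+\gamma_1)(1+2\gamma_1)\varepsilon\le(1+4\gamma_1)\varepsilon.$$

By (20) and the choice of $J$, its truncation at level $J$ fits within $(1+5\gamma_1)\varepsilon$.

Only $C2^{dJ}$ units of these levels meet $[0,1]^d$. Replace their coefficient bounds by rational upper bounds at most twice as large. Evaluate the units at the data accurately enough that the value of any permitted network changes by at most $\gamma_1\varepsilon$. Inverse polynomial accuracy suffices.

The resulting rational linear program, with threshold $(1+6\gamma_1)\varepsilon$, is feasible and has polynomial size. Any solution has $\|c\|\le C\|w\|\le CM$ and true error at most $(1+7\gamma_1)\varepsilon\le(1+\gamma)\varepsilon$. ∎

## References

Bakshi, B., and Stephanopoulos, G., Wave-Net: A multiresolution, hierarchical neural network with localized learning. *AIChE J.* **39**, 57 (1993).

Brudnyi, Y., and Shvartsman, P., Generalizations of Whitney's extension theorem. *Int. Math. Res. Not.*, No. 3, 129 (1994).

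Carruth, J., and Israel, A., "The Sobolev Extension Problem on Trees and in the Plane," preprint, 2024.

Carruth, J., Frei-Pearson, A., and Israel, A., The norm of linear extension operators for $C^{m-1,1}(R^n)$. arXiv:2109.03770 (2021).

Chan, T. M., Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* **20**, 359 (1998).

Daubechies, I., "Ten Lectures on Wavelets." SIAM, Philadelphia, 1992.

Fefferman, C., A sharp form of Whitney's extension theorem. *Ann. Math.* **161**, 509 (2005a).

Fefferman, C., A generalized sharp Whitney theorem for jets. *Rev. Mat. Iberoam.* **21**, 577 (2005b).

Fefferman, C., and Klartag, B., Fitting a $C^m$-smooth function to data II. *Rev. Mat. Iberoam.* **25**, 49 (2009).

Fefferman, C., and Shvartsman, P., Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* **28**, 1641 (2018).

Fefferman, C., and Stein, E. M., Some maximal inequalities. *Am. J. Math.* **93**, 107 (1971).

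Fefferman, C., Israel, A., and Luli, G. K., Sobolev extension by linear operators. *J. Am. Math. Soc.* **27**, 69 (2014).

Fefferman, C., Israel, A., and Luli, G. K., Finiteness principles for smooth selection. *Geom. Funct. Anal.* **26**, 422 (2016a).

Fefferman, C., Israel, A., and Luli, G. K., Fitting a Sobolev function to data I. *Rev. Mat. Iberoam.* **32**, 275 (2016b).

Frazier, M., and Jawerth, B., A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* **93**, 34 (1990).

Ge, D., Jiang, X., and Ye, Y., A note on the complexity of $L_p$ minimization. *Math. Program.* **129**, 285 (2011).

Guha, S., and Harb, B., Approximation algorithms for wavelet transform coding of data streams. *IEEE Trans. Inf. Theory* **54**, 811 (2008).

Hajłasz, P., Sobolev spaces on an arbitrary metric space. *Potential Anal.* **5**, 403 (1996).

Irving, W. W., Fieguth, P. W., and Willsky, A. S., An overlapping tree approach to multiscale stochastic modeling and estimation. *IEEE Trans. Image Process.* **6**, 1517 (1997).

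Jonsson, A., and Wallin, H., "Function Spaces on Subsets of $R^n$." Harwood, London, 1984.

Kempka, H., 2-microlocal Besov and Triebel–Lizorkin spaces of variable integrability. *Rev. Mat. Complut.* **22**, 227 (2009).

Koulouris, A., Bakshi, B. R., and Stephanopoulos, G., Empirical learning through neural networks: The Wave-Net solution. *Adv. Chem. Eng.* **22**, 437 (1995).

Mei, T., BMO is the intersection of two translates of dyadic BMO. *C. R. Math.* **336**, 1003 (2003).

Shvartsman, P., Traces of functions of Zygmund class. *Sib. Math. J.* **28**, 853 (1987).

Shvartsman, P., Sobolev $W^1_p$-spaces on closed subsets of $R^n$. *Adv. Math.* **220**, 1842 (2009).

Triebel, H., "Theory of Function Spaces III." Birkhäuser, Basel, 2006.

Whitney, H., Differentiable functions defined in closed sets I. *Trans. Am. Math. Soc.* **36**, 369 (1934).
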